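\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On coresets and active learning for $p$-adic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown that $\Theta(d/\varepsilon^2)$ labels are necessary and sufficient
for solving a $p$-adic linear regression problem in $d$ unknowns up to a factor
$1+\varepsilon$, and that every such problem has a coreset of size
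$O(d/\varepsilon^2)$. The constants are absolute. The results hold over every
non-Archimedean field, and give sparsifiers of linear size for linear codes
over all fields.
\end{abstract}

\maketitle

\section{Introduction}

Linear regression with the loss $\sum_i\abs{a_ix-b_i}_p$ has been proposed for
learning from hierarchical data \cite{BMP,Martins}. Some optimal solution
interpolates as many data as there are free parameters \cite{BMP}, but finding
one is NP-hard \cite{MiharaNP}. A probabilistic algorithm for digitwise noise
is given in \cite{MiharaReg}, and a gradient method in \cite{SKHGD}. Two basic
questions have, to our knowledge, remained unanswered. How many of the labels
$b_i$ must a learner see in order to come within a factor $1+\varepsilon$ of
the optimum, if nothing is assumed about them? And how small can a weighted
subset of the data be, if it is to preserve the loss of every model?

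Over the reals, both questions have a long history. For $d$ unknowns and the
squared loss, $O(d/\varepsilon^2)$ data \cite{BSS} and $O(d/\varepsilon)$
labels \cite{ChenPrice} suffice. For the absolute loss, sampling by Lewis
weights \cite{Lewis,Talagrand,CohenPeng} gives $d/\varepsilon^2$ up to
logarithmic factors, also for labels \cite{ChenDer,PPP}.

On the non-Archimedean side, the case which has been studied is the second
question for the trivial absolute value. There the loss counts errors, and the
problem is called code sparsification. Khanna, Putterman and Sudan \cite{KPS}
obtain size $\widetilde O(d\log q/\varepsilon^2)$ over $\mathbb{F}_q$. For $n$
data over an arbitrary field, Quanrud's theorem on matroids \cite{Quanrud}
gives $O(d\log n/\varepsilon^2)$; see \cite{BG} for non-linear codes. Recent
preprints use volume estimates to reach a size linear in $d$ for the real
absolute loss \cite{RR26} and for finite abelian groups \cite{BKMT}, where the
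bound for codes is $O(d\log q/\varepsilon^2)$.\footnote{These two preprints are
quoted from memory. None of our proofs relies on them.} A dependence on the
alphabet is a serious obstacle in our setting, as the residuals range over an
infinite field and over arbitrarily many scales.

\medskip
In this article we settle both questions for every non-Archimedean field. The
number of labels is $\Theta(d/\varepsilon^2)$ (Theorems \ref{learn} and
\ref{learnlower}). Coresets of size $O(d/\varepsilon^2)$ exist, and this is
optimal for $\varepsilon\ge d^{-1/2}$ (Theorem \ref{coreset}). There are no
logarithmic factors, and nothing depends on the prime, the number of data or
their precision. In particular, the factors $\log q$ and $\log n$ disappear from
the bounds for codes. The results concern information only: we do not claim
that the data can be selected in polynomial time.

As in \cite{RR20,RR26,BKMT}, data are removed in rounds by partial colouring,
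which requires a certain convex body to have large volume. Our contribution is
the volume estimate. We write an arbitrary mixture of error patterns as the
derivative of a compound Poisson process of models. By ultrametricity, error
patterns are additive wherever they do not overlap. So only the overlaps have
to be estimated, and these are small enough to give a convergent series in
place of the usual logarithm.

\medskip
Section \ref{sec-basic} fixes notation, and Section \ref{sec-real} recalls
partial colouring. The main theorem is stated and proved in Section
\ref{sec-padic}. Section \ref{sec-prime} shows that for integer data one
coreset serves almost all primes, and Section \ref{sec-learn} treats active
learning.

\section{Basic notions}\label{sec-basic}

\subsection{Non-Archimedean fields}
Throughout, $K$ is a field with an absolute value satisfying
$\abs{x+y}\le\max\{\abs{x},\abs{y}\}$, and $\cO=\{x\in K\mid\abs{x}\le1\}$ is
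its ring of integers. Note that $\cO$ contains the image of $\mathbb{Z}$.

\begin{exa}
The main example is $\Q_p$ with $\abs{\cdot}_p$. Each power
$\abs{\cdot}_p^z$, $z>0$, is again such an absolute value, so the squared loss
is included. So is any field with the trivial absolute value, for which
$\abs{x}=1$ whenever $x\neq0$.
\end{exa}

\begin{rem}\label{extension}
$K$ embeds isometrically into a non-Archimedean field whose absolute value
takes all positive real values. Indeed, on the ring of finite sums
$\sum_{r\in\R}c_rT^r$ with $c_r\in K$, the Gauss norm $\max_r\abs{c_r}e^r$ is
multiplicative, and so extends to the field of fractions.
\end{rem}

\subsection{Regression data}
Let $A\in K^{n\times d}$ have rows $a_i$, let $b\in K^n$ be a vector of
{\em labels}, and $w\in\R_{\ge0}^n$ a vector of {\em weights}. We write
$$
\norm{v}_w=\sum_iw_i\abs{v_i},\qquad L_w(x)=\norm{Ax-b}_w\quad(x\in K^d).
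$$
The {\em size} of a weight vector is the number of its non-zero entries.

\begin{dfn}
A weight vector $w'$ is an {\em $\varepsilon$-coreset}, if
$\abs{L_{w'}(x)-L_w(x)}\le\varepsilon L_w(x)$ for all $x\in K^d$.
\end{dfn}

After dividing out the kernel of $A$, which can only lower $d$, the rows span
$K^d$. A {\em basis} is then a set $B$ of $d$ indices with $\det A_B\ne0$.

\begin{lem}\label{maxvol}
Let $\omega_i>0$, and let the basis $B$ maximise
$\abs{\det A_B}\prod_{l\in B}\omega_l$. If $a_i=\sum_{l\in B}c_{il}a_l$, then
$\omega_i\abs{c_{il}}\le\omega_l$.
\end{lem}

\begin{proof}
Replacing $l$ by $i$ multiplies the maximised quantity by
$\abs{c_{il}}\omega_i/\omega_l$.
\end{proof}

This implies that $L_w$ attains its minimum (cf.\ \cite{BMP}). Given $x$ and
$\eta>0$, take $\omega_i^{-1}=\abs{a_ix-b_i}+\eta$, and let $x_B$ interpolate
the data in $B$. Then $\abs{a_i(x_B-x)}\le\omega_i^{-1}$, hence
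$\abs{a_ix_B-b_i}\le\abs{a_ix-b_i}+\eta$ for all $i$. So the best of the
finitely many $x_B$ is optimal.

\subsection{Quoted results}
The letter $C$ denotes absolute constants which may change from line to line.
A set is {\em $r$-separated}, if its pairwise distances exceed $r$. Besides
separation of convex sets and the minimax theorem, the upper bounds use the
following facts.

\begin{enumerate}
\item[(F1)] Let $\mu$ be a probability measure and $0<t\le1$. A family of sets
of VC dimension at most $v$ which is $t$-separated in $L^1(\mu)$ has at most
$e(v+1)(2e/t)^v$ members \cite{Haussler}.
\item[(F2)] Let $\xi$ be uniform on $[-1,1]^m$, let $F\subseteq\R^m$ be finite
with $0\in F$, and let $M(r)$ be the largest size of an $r$-separated subset of
$F$ in the Euclidean norm. Then Dudley's bound \cite[\S2.2]{VW} gives
$$
\Big(\E\max_{f\in F}\abs{\langle\xi,f\rangle}^5\Big)^{1/5}
\le C\int_0^\infty\sqrt{\log M(r)}\,dr.
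$$
\item[(F3)] Volume is log-concave under Minkowski combinations of convex sets
(Brunn--Minkowski). In particular, among parallel sections of a symmetric
convex body, volume does not increase along rays from the origin \cite{AGM}.
\item[(F4)] Let $\Gamma\subseteq[-1,1]^m$ be a convex body, $g$ a standard
Gaussian vector, and $H=\max_{y\in\Gamma}\langle g,y\rangle$. Urysohn's
inequality gives $\E H\ge\frac m6\vol(\Gamma)^{1/m}$, and Gaussian
concentration gives $\Pr(H\le\E H-t)\le e^{-t^2/(2m)}$ \cite{AGM}.
\end{enumerate}

\section{Reweighting by partial colouring}\label{sec-real}

The method of \cite{RR20} replaces $w_i$ by $(1+y_i)w_i$, where
$y\in[-1,1]^m$ changes the loss only slightly and has many entries $-1$. Such
vectors exist in every symmetric convex body of large volume. This is known
\cite{RR23}. We prove the version we need, with the random linear objective of
\cite{ES}.

\begin{lem}\label{colouring}
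For $0<c\le1$ there are $\alpha,\beta\in(0,1)$ and $m_0$ with the following
property. Let $m\ge m_0$, and let $\Gamma\subseteq[-1,1]^m$ be compact, convex
and symmetric with $\vol\Gamma\ge c^m$. Then there is $y\in[-1,1]^m$ with
$\alpha y\in\Gamma$ which has at least $\beta m$ entries $1$ and at least
$\beta m$ entries $-1$.
\end{lem}

\begin{proof}
We first find $\beta m$ entries of modulus $1$. Put $\alpha=c/48$, and take
$\beta$ so small that $\alpha^\beta\ge\frac12$ and
$(e/\beta)^\beta\le e^{\alpha^2}$. For a set $I$ of coordinates, let
$$
\Gamma_I=\{y\in\Gamma\mid\abs{y_i}\le\alpha\text{ for }i\in I\},\qquad
H_I=\max_{y\in\Gamma_I}\langle g,y\rangle .
$$
By (F3), applied to one coordinate at a time,
$\vol\Gamma_I\ge\alpha^{\#I}c^m$. If $\#I\le\beta m$, then (F4) gives
$\E H_I\ge4\alpha m$ and $\Pr(H_I\le2\alpha m)\le e^{-2\alpha^2m}$. There are
at most $e^{\alpha^2m}$ such sets $I$, and $\Pr(\norm{g}_1\ge2m)\le\frac12$.
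So for large $m$ there is a $g$ with
$$
H_I>2\alpha m>\alpha\norm{g}_1\ge H_{\{1,\dots,m\}}
\qquad\text{whenever }\#I\le\beta m.
$$
Let $\alpha y$ attain $H_{\{1,\dots,m\}}$, and let $I=\{i\mid\abs{y_i}=1\}$.
Then $\alpha y$ is a local, hence global, maximiser on $\Gamma_I$. Therefore
$\#I>\beta m$.

Now split the coordinates into two sets of cardinality at least $m/3$. By (F3),
both corresponding coordinate sections of $\Gamma$ have volume at least
$(c/2)^m$. The first part, with $(c/2)^3$ in place of $c$, gives vectors
$y',y''$ for these sections. Choose their signs such that at least half of the
entries of modulus $1$ are positive in $y'$, and negative in $y''$. Then
$y'+y''$ is as required, with $\alpha$ divided by $2$ and $\beta$ by $6$.
\end{proof}

From now on, $\alpha,\beta,m_0$ are the absolute constants belonging to
$c=1/64$.

\section{Reweighting $p$-adic data}\label{sec-padic}

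All our upper bounds come from the following theorem. Notice that the law of
$w'$ is chosen before the labels.

\begin{thm}\label{main}
Let $A\in K^{n\times d}$, $w\in\R^n_{\ge0}$ and $0<\varepsilon\le1$. There is a
random weight vector $w'$ with finitely many values, all of size at most
$Cd/\varepsilon^2$, with the following property. For every $b\in K^n$ there is
a random variable $R_b\ge0$ with $\E R_b\le\varepsilon\norm{b}_w$, such that
for all $x\in K^d$
\begin{align}\label{mainineq}
\Big|\big(\norm{Ax-b}_{w'}-\norm{b}_{w'}\big)
-\big(\norm{Ax-b}_w-\norm{b}_w\big)\Big|\le\varepsilon\norm{Ax}_w+R_b.
\end{align}
\end{thm}

The theorem for an extension of $K$ implies the theorem for $K$. By Remark
\ref{extension}, we may thus assume in its proof that
$\abs{K^\times}=\R_{>0}$. Sections \ref{sec-lewis} to \ref{sec-volume} prepare
a single round of reweighting. In them, $A$ has $m$ non-zero rows which span
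$K^d$, all weights are positive, and
$$
\theta=\sqrt{d/m}.
$$

\subsection{$p$-adic Lewis weights}\label{sec-lewis}
We begin with an analogue of the change of density in \cite{Lewis}.

\begin{lem}\label{lewis}
There are a probability distribution $\pi$ on the bases and elements
$\lambda_i\in K^\times$ such that
\begin{enumerate}
\item $w_i=\mu_i\abs{\lambda_i}$, where $\mu_i=\frac1d\Pr_{B\sim\pi}(i\in B)$;
\item for each $B$ in the support of $\pi$, every $\lambda_ia_i$ is an
$\cO$-linear combination of the $\lambda_la_l$ with $l\in B$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\tau_i=\Pr_{B\sim\pi}(i\in B)$, and let $\pi$ maximise the continuous
function
$$
\Psi(\pi)=\sum_B\pi_B\log\Big(\abs{\det A_B}\prod_{l\in B}w_l\Big)
-\sum_i\tau_i\log\tau_i .
$$
If $\tau_i=0$, then mixing in a basis containing $i$ with small probability
$\eta$ raises $\Psi$ by at least $\eta\log(1/\eta)-O(\eta)>0$. Hence all
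$\tau_i$ are positive, and
$$
\frac{\partial\Psi}{\partial\pi_B}
=\log\Big(\abs{\det A_B}\prod_{l\in B}\frac{w_l}{\tau_l}\Big)-d.
$$
Every $B$ in the support of $\pi$ maximises this derivative. Choose
$\lambda_i$ with $\abs{\lambda_i}=w_i/\mu_i$, and apply Lemma \ref{maxvol} with
$\omega_i=\abs{\lambda_i}$.
\end{proof}

Replacing $(a_i,b_i,w_i)$ by $(\lambda_ia_i,\lambda_ib_i,\mu_i)$ changes none of
the terms $w_i\abs{a_ix-b_i}$. So we assume that $w=\mu$ and $\lambda_i=1$. Note
that $\mu$ is a probability vector.

\subsection{Error patterns}
Products, maxima, moduli and inequalities of real vectors are understood
entrywise, and $\mu(f)=\sum_i\mu_if_i$. For $v\in K^m$, let
$[v]\in\{0,1\}^m$ be the indicator of $\{i\mid v_i\notin\cO\}$. The
{\em error pattern} of a pair $P=(x,b)\in K^d\times K^m$ is
$$
D(P)=D(x,b)=[Ax-b]-[b].
$$
Since $\cO$ is an additive group, $\abs{D(x,b)}\le[Ax]$.

The next lemma plays the role of Karger's cut counting bound \cite{Karger} and
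of its version for codes \cite{KPS}. For the VC argument in its proof, cf.\
\cite{CM}.

\begin{lem}\label{entropy}
Let $b\in K^m$ and $\delta,t\in(0,1]$. If $N$ elements of
$\{D(x,b)\mid\mu([Ax])\le\delta\}$ are $t$-separated in $L^1(\mu)$, then
$\log N\le C\delta d\log(2/t)$.
\end{lem}

\begin{proof}
Let the elements belong to $x_1,\dots,x_N$, where $N\ge2$. As
$\mu(\abs{D(x_j,b)})\le\delta$, we have $t<2\delta$. For $B\sim\pi$, the set
$T_j=\{l\in B\mid a_lx_j\notin\cO\}$ has expected cardinality
$d\mu([Ax_j])\le\delta d$. For some $j$ we have $[Ax_j]\ne0$, and then $T_j$ is
never empty by Lemma \ref{lewis}. Hence $\delta d\ge1$.

By Markov's inequality, we can fix $B$ in the support of $\pi$ such that
$\#T_j\le2\delta d$ for at least $N/2$ indices $j$. The number of subsets of
$B$ of cardinality at most $2\delta d$ is at most
$\delta^{-2\delta d}(1+\delta)^d\le(4e/t^2)^{\delta d}$.

Fix such a subset $T$, and let $V=\{x\mid a_lx=0\text{ for }l\in B\setminus T\}$,
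a space of dimension $\#T$. If $T_j=T$, let $x_j'\in V$ satisfy
$a_lx_j'=a_lx_j$ for $l\in T$. Then $a_i(x_j-x_j')\in\cO$ for $i\in B$, hence
for all $i$. So $D(x_j,b)=D(x_j',b)$.

Any $\#T+2$ of the affine functions $a_ix-b_i$ on $V$ are linearly dependent.
Dividing by the largest coefficient shows that one of them is an $\cO$-linear
combination of the others, so it is never the only one with a value outside
$\cO$. Thus $\{[Ax-b]\mid x\in V\}$ has VC dimension at most
$\#T+1\le3\delta d$. By (F1),
$$
N\le2\,(4e/t^2)^{\delta d}\cdot e(3\delta d+1)(2e/t)^{3\delta d},
$$
and the claim follows from $\delta d\ge1$.
\end{proof}

For two pairs $P=(x,b)$ and $P'=(x',b')$, put
$$
\Delta(P,P')=D(P)+D(P')-D(P+P'),\qquad S(P)=\max\{[Ax],[b]\}.
$$
If $S(P')_i=0$, then $a_ix'$ and $b'_i$ lie in $\cO$. So $D(P')_i=0$ and
$D(P+P')_i=D(P)_i$. By symmetry, error patterns are additive outside overlaps:
\begin{align}\label{overlap}
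\abs{\Delta(P,P')}\le3\,S(P)S(P').
\end{align}

Now fix $\sigma\in(0,1]^m$ with $m\sigma_i\mu_i\le1$ for all $i$. With $\xi$
uniform on $[-1,1]^m$, define
$$
X(f)=\sum_i\xi_i\sigma_i\mu_if_i,\qquad\nu_i=m\sigma_i^2\mu_i^2\le\mu_i .
$$
The coefficient vector of $X(f)$ has Euclidean norm $\sqrt{\nu(f^2)/m}$. We
measure a couple $P,P'$ by the two numbers
$$
\delta(P,P')=\mu\big(\max\{[Ax],[Ax']\}\big),\qquad
\eta(P,P')=\tfrac19\,\nu\big(\Delta(P,P')^2\big),
$$
which lie in $[0,1]$.

\begin{lem}\label{chaining}
For $b,b'\in K^m$ there are non-negative functions $Z(b)$ and $Z(b,b')$ of
$\xi$, of $L^5$-norm at most $C\theta$, such that for all $P=(x,b)$ and
$P'=(x',b')$
$$
\abs{X(D(P))}\le Z(b),\qquad
\abs{X(\Delta(P,P'))}\le Z(b,b')\,\big(\delta(P,P')\,\eta(P,P')\big)^{2/5}.
$$
\end{lem}

\begin{proof}
The first bound follows from (F2) and Lemma \ref{entropy} with $\delta=1$.

For $j,k\ge0$, let $F_{jk}$ be the set of all $\Delta(P,P')$ with
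$\delta(P,P')\le2^{-j}$ and $\eta(P,P')\le2^{-k}$. It contains $0$, and has
diameter at most $6\cdot2^{-k/2}$ in $L^2(\nu)$. Since
$[A(x+x')]\le\max\{[Ax],[Ax']\}$, Lemma \ref{entropy} with $\delta=2^{-j}$
provides $t$-nets in $L^1(\mu)$ for each of the three terms of $\Delta$. Two
elements of $F_{jk}$ with the same three net points have distance at most $6t$
in $L^1(\mu)$, and so at most $6\sqrt t$ in $L^2(\nu)$. By (F2), the
$L^5$-norm of $Z_{jk}=\max_{f\in F_{jk}}\abs{X(f)}$ is at most
$$
\frac C{\sqrt m}\int_0^{6\cdot2^{-k/2}}\sqrt{2^{-j}d\log(72/r^2)}\,dr
\le C\theta\,2^{-(j+k)/2}\sqrt{k+1}.
$$
Hence $Z(b,b')=\sum_{j,k}2^{2(j+k+2)/5}Z_{jk}$ has $L^5$-norm at most
$C\theta$. The second bound follows by choosing $j,k$ with
$\delta(P,P')\in(2^{-j-1},2^{-j}]$ and $\eta(P,P')\in(2^{-k-1},2^{-k}]$. If one
of the two numbers vanishes, then $\Delta(P,P')=0$.
\end{proof}

\subsection{Mixtures of error patterns}
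Fix label vectors $b^1,\dots,b^J\in K^m$ and numbers
$\gamma_1,\dots,\gamma_J\ge0$. Put
$$
s=\sum_j\gamma_j[b^j],\qquad
\mathcal{M}=\sum_j\gamma_j\conv\big\{\big([Ax],D(x,b^j)\big)\mid x\in K^d\big\}.
$$
The Minkowski sum $\mathcal{M}$ is a polytope in $\R_{\ge0}^m\times\R^m$ which
contains $0$. The following lemma is the central step.

\begin{lem}\label{mixture}
Assume $\nu(s^2)\le1$. There is a function $Z\ge0$ of $\xi$ with
$\E Z\le C_1\theta$, where $C_1$ is absolute, such that
$$
\abs{X(f)}\le Z\cdot\Big(1+\mu(u)+\sqrt{\nu(u^2)}\Big)
\qquad\text{for all }(u,f)\in\mathcal{M}.
$$
\end{lem}

\begin{proof}
Dividing $(u,f)$ by the bracket gives another point of $\mathcal{M}$. So it
suffices to prove $\abs{X(f)}\le Z$ when $\mu(u)\le1$ and $\nu(u^2)\le1$. Write
$$
(u,f)=\sum_{j,l}c_{jl}\big([Ax_{jl}],D(x_{jl},b^j)\big),
\qquad c_{jl}\ge0,\quad\sum_lc_{jl}=\gamma_j,
$$
with finitely many terms. For $t>0$, let $N_{jl}$ be independent Poisson
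variables of mean $tc_{jl}$, and put
$$
P_t=(x_t,b_t)=\sum_{j,l}N_{jl}\cdot(x_{jl},b^j).
$$
Let $P_t'=(x_t',b_t')$ be an independent copy. Expectation over these variables,
with $\xi$ fixed, is denoted by $\EP$. As $\sum_lN_{jl}$ is Poisson of mean
$t\gamma_j$, {\em the law of $b_t$ does not depend on $(u,f)$.}

Let $F(t)=\EP D(P_t)$. Since $D$ is bounded and $D(0,0)=0$, we have
$F(t)/t\to f$ as $t\to0$. Since $P_t+P_t'$ has the law of $P_{2t}$, we also have
$2F(t)-F(2t)=\EP\Delta(P_t,P_t')$. Telescoping gives
\begin{align}\label{telescope}
f=F(1)+\sum_{t}\frac1{2t}\,\EP\Delta(P_t,P_t'),
\end{align}
where $t$ runs through $\frac12,\frac14,\frac18,\dots$

An integer combination of elements of $\cO$ lies in $\cO$. Therefore
$[Ax_t]\le\sum N_{jl}[Ax_{jl}]$ and $[b_t]\le\sum N_{jl}[b^j]$, which yields
$\EP[Ax_t]\le tu$ and $\EP S(P_t)\le t(u+s)$. With (\ref{overlap}) and
independence, we obtain
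$$
\EP\,\delta(P_t,P_t')\le2t,\qquad
\EP\,\eta(P_t,P_t')\le t^2\nu\big((u+s)^2\big)\le4t^2 .
$$
Lemma \ref{chaining} and H\"older's inequality with exponents
$5,\frac52,\frac52$ show that
$$
\big|X\big(\EP\Delta(P_t,P_t')\big)\big|
\le\big(\EP Z(b_t,b_t')^5\big)^{1/5}(8t^3)^{2/5}.
$$
By (\ref{telescope}), $\abs{X(f)}$ is thus at most
$$
Z:=\EP Z(b_1)+2\sum_tt^{1/5}\big(\EP Z(b_t,b_t')^5\big)^{1/5},
$$
which does not depend on $(u,f)$. By Jensen's inequality and Fubini's theorem,
$\E Z\le C\theta\,(1+2\sum_tt^{1/5})$, and the series converges.
\end{proof}

\subsection{The volume estimate}\label{sec-volume}
We now remove the quadratic term in Lemma \ref{mixture}, using the freedom in
the choice of $\sigma$. For $y,h\in\R^m$ let
\begin{align*}
G(y,h)&=\max_{(u,f)\in\mathcal{M}}\big(\mu(yf)-\mu(hu)\big)\\
&=\sum_j\gamma_j\max_x\Big(\mu\big(yD(x,b^j)\big)-\mu\big(h[Ax]\big)\Big).
\end{align*}
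This function is convex and positively homogeneous in $(y,h)$, and
non-increasing in $h$. Put $\kappa=2C_1\theta$ and
$$
\Gamma(h)=\{y\in[-1,1]^m\mid G(y,h)\le\kappa,\ G(-y,h)\le\kappa\}.
$$
This set is compact, convex and symmetric, and does not involve $\sigma$.

\begin{lem}\label{volume}
If $\mu(s)\le1$, then $\vol\Gamma(5\kappa\mathbf{1})\ge64^{-m}$.
\end{lem}

\begin{proof}
By convexity of $G$ and (F3), the set
$\mathcal{H}=\{h\mid\vol\Gamma(h)\ge64^{-m}\}$ is convex. We claim that for
every probability vector $\psi$ there is an $h\in\mathcal{H}$ with
$\langle\psi,h\rangle\le4\kappa$. Then $\mathcal{H}$ meets the open convex set
$\{h\mid h_i<5\kappa\text{ for all }i\}$. For otherwise a separating
functional, suitably normalised, would be a probability vector $\psi$ with
$\langle\psi,h\rangle\ge5\kappa$ on $\mathcal{H}$. As $\Gamma(h)$ grows with
$h$, the lemma follows.

To prove the claim, take
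$$
\sigma_i=\frac1{1+m(\mu_i+\mu_is_i+\psi_i)}.
$$
Then $m\sigma_i\mu_i\le1$ and $\nu(s^2)\le\mu(s)\le1$, so Lemma \ref{mixture}
applies. The inequality of arithmetic and geometric means gives
$\prod_i\sigma_i\ge4^{-m}$. Hence $y=\sigma\xi$ has a density bounded by $2^m$.

With probability at least $\frac12$ we have $Z\le\kappa$. In this event,
$$
\max_{(u,f)\in\mathcal{M}}\ \min_{\norm{\zeta}_2\le1}
\Big(\mu(yf)-\kappa\sum_i\mu_iu_i\big(1+\sqrt m\,\sigma_i\zeta_i\big)\Big)
\le\kappa .
$$
By the minimax theorem, a single $\zeta$ works for all $(u,f)$. Likewise, some
$\zeta'$ works for $-y$. The integers
$z_i=\lceil\sqrt m(\abs{\zeta_i}+\abs{\zeta_i'})\rceil\ge0$ satisfy
$\sum_iz_i\le3m$, and
$$
y\in\Gamma(h_z),\qquad\text{where }h_z=\kappa(\mathbf{1}+\sigma z).
$$
There are $\binom{4m}m\le16^m$ possible vectors $z$. So for one of them,
$\vol\Gamma(h_z)\ge\frac12\cdot16^{-m}2^{-m}\ge64^{-m}$. Finally,
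$\psi_i\sigma_i\le1/m$ implies $\langle\psi,h_z\rangle\le4\kappa$.
\end{proof}

\subsection{The reduction algorithm}
Let $\mathcal{Y}$ be the compact set of all $y\in[-1,1]^m$ with at least
$\beta m$ entries $1$ and at least $\beta m$ entries $-1$. Put
$C_2=10C_1/\alpha$.

\begin{lem}\label{round}
Let $A$ have $m\ge m_0$ non-zero rows with positive weights $w$, and let
$\chi=C_2\sqrt{d/m}$. There is a random $y\in\mathcal{Y}$ with finitely many
values and $\E y=0$, such that for every $b\in K^m$ there is a function
$\rho_b\ge0$ of $y$ with $\E\rho_b\le\chi\norm{b}_w$ and
$$
\Big|\sum_iy_iw_i\big(\abs{a_ix-b_i}-\abs{b_i}\big)\Big|
\le\chi\norm{Ax}_w+\rho_b\qquad\text{for all }x\in K^d.
$$
\end{lem}

\begin{proof}
Lowering $d$ strengthens the claim, so assume that the rows span $K^d$, and
normalise as in Section \ref{sec-lewis}. Then $\chi=5\kappa/\alpha$. Define the
even continuous functions
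$$
e_b(y)=\max_x\Big(\big|\mu\big(yD(x,b)\big)\big|-\chi\mu([Ax])\Big)\ge0 .
$$
As $[Ax]$ and $D(x,b)$ range over finite sets, only finitely many couples
$(e_b,\mu([b]))$ occur. Let $b^1,\dots,b^J$ represent them.

Let $\gamma\ge0$ satisfy $\sum_j\gamma_j\mu([b^j])\le1$. Lemmas \ref{volume}
and \ref{colouring} give $y\in\mathcal{Y}$ with
$G(\pm y,\chi\mathbf{1})\le\kappa/\alpha$. Each maximum in the second formula
for $G$ is non-negative, so
\begin{align}\label{prior}
\sum_j\gamma_je_{b^j}(y)\le G(y,\chi\mathbf{1})+G(-y,\chi\mathbf{1})\le\chi .
\end{align}

We claim that some finitely supported distribution on $\mathcal{Y}$ satisfies
\begin{align}\label{alllabels}
\E e_b(y)\le\chi\mu([b])\qquad\text{for all }b\in K^m.
\end{align}
Otherwise, the compact convex hull of the vectors
$\big(e_{b^j}(y)-\chi\mu([b^j])\big)_j$, $y\in\mathcal{Y}$, misses
$\R^J_{\le0}$. Then there are $\gamma\ge0$ and $\eta>0$ with
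$$
\sum_j\gamma_je_{b^j}(y)\ge\eta+\chi\sum_j\gamma_j\mu([b^j])
\qquad\text{for all }y\in\mathcal{Y}.
$$
If the last sum is positive, scale $(\gamma,\eta)$ to make it $1$. If it is
zero, scale to make $\eta>\chi$. Both cases contradict (\ref{prior}).
Multiplying $y$ by an independent random sign preserves (\ref{alllabels}) and
gives $\E y=0$.

It remains to integrate over the scales. For $r>0$ choose $c_r\in K$ with
$\abs{c_r}=r$. Then $\abs{v_i}=\int_0^\infty[v/c_r]_i\,dr$, and so
\begin{align*}
\Big|\sum_iy_i\mu_i\big(\abs{a_ix-b_i}-\abs{b_i}\big)\Big|
&=\Big|\int_0^\infty\mu\big(yD(x/c_r,b/c_r)\big)\,dr\Big|\\
&\le\chi\norm{Ax}_\mu+\int_0^\infty e_{b/c_r}(y)\,dr .
\end{align*}
Let $\rho_b$ be the last integral. Its integrand is measurable: substituting
$x/c_r$ for $x$ exhibits it as a supremum of right-continuous step functions,
so its strict superlevel sets are unions of non-degenerate intervals. By
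(\ref{alllabels}), $\E\rho_b\le\chi\norm{b}_\mu$.
\end{proof}

\begin{alg}[Reduction]\label{reduce}\rm
{\em Input.} $A$, $w$ and $\varepsilon$.

\smallskip\noindent
{\em Step $0$.} Obtain $w^0$ from $w$ by giving weight $0$ to the zero rows of
$A$. Let $M\ge m_0$ be the least integer with
$C_2\sqrt{d/M}\le\frac\varepsilon2(1-\sqrt{1-\beta})$.

\smallskip\noindent
{\em Step $k+1$.} Let $m_k$ be the size of $w^k$. Stop if $m_k\le M$.
Otherwise, draw $y$ by Lemma \ref{round} for the rows in the support of $w^k$,
and put $w^{k+1}=(\mathbf{1}+y)w^k$.

\smallskip\noindent
{\em Output.} The last weight vector $w'$.
\end{alg}

\begin{proof}[Proof of Theorem \ref{main}]
We have $m_{k+1}\le(1-\beta)m_k$. So the algorithm stops after at most $n$
rounds, with size at most $M\le Cd/\varepsilon^2$. Let
$\chi_k=C_2\sqrt{d/m_k}$ if $w^k$ is reweighted. From the moment of stopping,
put $\chi_k=0$ and $w^k=w'$. By the choice of $M$, we always have
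$\sum_k\chi_k\le\varepsilon/2$.

For $b=0$, Lemma \ref{round} has $\rho_0=0$, and gives
$\norm{Ax}_{w^{k+1}}\le(1+\chi_k)\norm{Ax}_{w^k}$. Hence
$\norm{Ax}_{w^k}\le2\norm{Ax}_w$ for all $k$. For general $b$, adding the
inequalities of Lemma \ref{round} over the rounds now gives (\ref{mainineq}),
where $R_b$ is the sum of the $\rho_b$. Finally, $(w^k)$ is a martingale and
$\chi_k$ is determined by $w^k$. Therefore
\[
\E R_b\le\sum_k\E\big(\chi_k\norm{b}_{w^k}\big)
=\E\Big(\norm{b}_{w'}\sum_k\chi_k\Big)\le\frac\varepsilon2\norm{b}_w .
\qedhere
\]
\end{proof}

\subsection{$p$-adic coresets}
From here on, $K$ is again arbitrary. The lower bound below is the known one
for cut sparsifiers \cite{ACKQWZ}. We include a proof to show that it holds
over every field.

\begin{thm}\label{coreset}
For $0<\varepsilon\le1$, every regression problem over $K$ in $d$ unknowns has
an $\varepsilon$-coreset of size at most $Cd/\varepsilon^2$. For every $K$,
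$d\ge2$ and $\varepsilon\le\frac13$, some problem has none of size below
$\min\{d/\varepsilon^2,d^2\}/C$.
\end{thm}

\begin{proof}
Apply Theorem \ref{main} to the matrix $(A\mid b)$ with zero labels. Then
$R_0=0$, and (\ref{mainineq}) at the vectors $(x,-1)$ is the coreset property.

For the lower bound, let
$k=\min\{\lfloor1/(8\varepsilon^2)\rfloor,\lfloor d/2\rfloor\}$. Take
$\lfloor d/(2k)\rfloor$ disjoint blocks of unknowns
$x_1,\dots,x_k,x_1',\dots,x_k'$. Each block has the $k^2$ rows $x_i-x_j'$ with
label $0$ and weight $1$. Let $w'$ be an $\varepsilon$-coreset. Signs
$u,v\in\{\pm1\}^k$ encode a $0/1$-vector supported in one block, whose loss is
$\frac12\sum_{i,j}(1-u_iv_j)$. Comparing $(u,v)$ with $(u,-v)$ gives
$$
\sum_{i,j}(w'_{ij}-1)u_iv_j\le\varepsilon k^2.
$$
Let $n_i$ be the number of $j$ with $w'_{ij}=0$. For random $v$ and the best
$u$, Khintchine's inequality bounds the mean of the left side from below by
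$\sum_i\sqrt{n_i/2}\ge\sum_in_i/\sqrt{2k}$. Thus $\sum_in_i\le k^2/2$ in every
block, and $w'$ has size at least $dk/8$.
\end{proof}

\begin{rem}
For the trivial absolute value, the theorem says that every linear code of
dimension $d$, over any field, has $O(d/\varepsilon^2)$ weighted coordinates
which preserve all Hamming weights up to $1\pm\varepsilon$. Independence of the
field has consequences. As in \cite{KPS}, represent a hyperedge $E\ni v$ by the
form $\sum_{u\in E}(x_u-x_v)$, here over $\Q$. On $0/1$-vectors it vanishes
precisely when $E$ is not cut. So hypergraphs on $d$ vertices have cut
sparsifiers with $O(d/\varepsilon^2)$ hyperedges, against
$O(d\log d/\varepsilon^2)$ in \cite{CKN}. We claim no priority for this last
special case, which can also be approached through real seminorms.
\end{rem}

\section{The role of the prime}\label{sec-prime}

The size in Theorem \ref{coreset} does not depend on $p$. For integer data,
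even the coreset itself can be kept fixed, apart from finitely many primes.

\begin{thm}
Let $\tilde A=(A\mid b)$ have integer entries, and let $0<\varepsilon\le1$.
There is a weight vector of size at most $Cd/\varepsilon^2$ which is an
$\varepsilon$-coreset over $\Q_p$ for every prime $p$ dividing no non-zero
minor of $\tilde A$.
\end{thm}

\begin{proof}
Apply Theorem \ref{main} to $\tilde A$ with zero labels, over $\Q$ with the
trivial absolute value. Any resulting $w'$ preserves, up to $1\pm\varepsilon$,
the weight of the support of $\tilde Az$ for every $z\in\Q^{d+1}$.

Let $p$ be as stated, $x\in\Q_p^d$, $r>0$, and
$F=\{i\mid\abs{a_ix-b_i}_p\le r\}$. Suppose that row $i$ of $\tilde A$ lies in
the $\Q$-span of the rows in $F$. By Cramer's rule, it is a combination of them
whose coefficients are quotients of minors, hence $p$-adic integers. So
$i\in F$. As $\Q$ is infinite, some rational $z$ is therefore annihilated by
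the rows in $F$ and by no others. Hence $w'$ preserves the weight of the
complement of $F$ up to $1\pm\varepsilon$. Integration over $r$ finishes the
proof.
\end{proof}

\begin{exa}
The exceptions cannot be avoided. Take $d=1$, $b=0$, unit weights, distinct
primes $p_1,\dots,p_n>3n$, and $a_i=\prod_{j\ne i}p_j$. Let $w'$ be a
$\frac12$-coreset for all primes, and evaluate at $x=1$. A prime different
from all $p_j$ shows $\sum_jw_j'\le3n/2$. If $w_i'=0$, then over $\Q_{p_i}$ we
get $L_{w'}(1)\le3n/(2p_i)<\frac12$, whereas $L_w(1)\ge1$. So $w'$ has size $n$.
\end{exa}

\section{$p$-adic active learning}\label{sec-learn}

An {\em active learner} knows $A$ and $w$. It asks for some of the labels,
possibly at random and adaptively, and returns $\hat x\in K^d$. We call it
{\em $\varepsilon$-accurate}, if for every $b\in K^n$
$$
\E L_w(\hat x)\le(1+\varepsilon)\min_xL_w(x).
$$

\subsection{A non-adaptive learner}
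Since Algorithm \ref{reduce} never reads a label, it can decide which ones to
ask for.

\begin{alg}\label{learner}\rm
{\em Input.} $A$, $w$ and $0<\varepsilon\le1$.

\smallskip\noindent
{\em Step $1$.} Obtain $w'$ from Algorithm \ref{reduce} with $\varepsilon/4$.

\smallskip\noindent
{\em Step $2$.} Ask for the labels $b_i$ with $w_i'>0$.

\smallskip\noindent
{\em Output.} A minimiser $\hat x\in K^d$ of $L_{w'}$.
\end{alg}

\begin{thm}\label{learn}
Algorithm \ref{learner} is $\varepsilon$-accurate, and asks for at most
$Cd/\varepsilon^2$ labels.
\end{thm}

\begin{proof}
Let $x^*$ minimise $L_w$, with value $L^*$. Apply (\ref{mainineq}) to the labels
$b-Ax^*$ and the point $\hat x-x^*$. Since $L_{w'}(\hat x)\le L_{w'}(x^*)$ and
$\norm{A(\hat x-x^*)}_w\le L_w(\hat x)+L^*$, we get
$$
L_w(\hat x)-L^*\le\frac\varepsilon4\big(L_w(\hat x)+L^*\big)+R,
\qquad\E R\le\frac\varepsilon4L^*.
$$
Hence
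$\E L_w(\hat x)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}L^*
\le(1+\varepsilon)L^*$.
\end{proof}

For $K=\mathbb{F}_2$, this is a bound for agnostic active learning of parities
with relative error, however small the optimal error may be.

\subsection{Adaptive learners}
Adaptivity can only improve the constant. The argument is the standard one with
biased coins, as used over $\R$ in \cite{PPP}.

\begin{thm}\label{learnlower}
For every $K$, $d\ge1$ and $0<\varepsilon\le\frac18$, there are $A$ and $w$ for
which no $\varepsilon$-accurate learner gets by with at most
$d/(128\varepsilon^2)$ labels.
\end{thm}

\begin{proof}
Let $A$ consist of $d$ blocks, the $j$-th having $k>\varepsilon^{-2}$ copies of
the $j$-th unit vector, each of weight $1/k$. Draw $v\in\{\pm1\}^d$ uniformly.
Given $v$, let the labels be independent, equal to $1$ with probability
$\frac12+2\varepsilon v_j$ in block $j$, and $0$ otherwise. The expected optimum
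is at most $\ell:=d(\frac12-2\varepsilon)$.

Say that the learner guesses $1$ in block $j$ if $\abs{\hat x_j-1}<1$, and $0$
otherwise. By ultrametricity, every label different from the guess has a
residual of absolute value at least $1$. Call the guess wrong if it is the less
probable label. The frequency of ones in a block deviates from its mean by at
most $1/(2\sqrt k)$ in expectation. So, if $W$ is the expected number of wrong
guesses, the expected loss is at least $\ell+4\varepsilon W-d/(2\sqrt k)$.

Let $q_j(v)$ be the expected number of labels asked for in block $j$, given
$v$. The two coins have relative entropy at most $64\varepsilon^2$. By the chain
rule and Pinsker's inequality, flipping $v_j$ changes the law of the learner's
observations by at most $\sqrt{32\varepsilon^2q_j(v)}$ in total variation. If
$\sum_jq_j(v)\le d/(128\varepsilon^2)$ for all $v$, then by concavity the
average of this bound over $j$ and $v$ is at most $\frac12$. Hence $W\ge d/4$,
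and the expected loss exceeds $\ell+\varepsilon d/2\ge(1+\varepsilon)\ell$.
\end{proof}

\section{Conclusion}

Linear regression over a non-Archimedean field can be solved up to a factor
$1+\varepsilon$ from $\Theta(d/\varepsilon^2)$ labels, all chosen in advance.
The whole loss function is preserved by $O(d/\varepsilon^2)$ weighted data.
Neither bound depends on the field, and for integer data a single coreset works
for almost all primes. Two questions remain. One is whether a selection of this
size can be computed in polynomial time. The other is the optimal coreset size
for $\varepsilon<d^{-1/2}$, where our two bounds on it no longer match.

\begin{thebibliography}{99}

\bibitem{ACKQWZ} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~Woodruff,
Q.~Zhang. On sketching quadratic forms. ITCS 2016.

\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos, V.~Milman.
{\em Asymptotic Geometric Analysis, Part I}. AMS, 2015.

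\bibitem{BMP} G.~Baker, S.~McCallum, D.~Pattinson. Linear regression in
$p$-adic metric spaces. {\em $p$-Adic Numbers Ultrametric Anal.\ Appl.}\ 17
(2025).

\bibitem{BKMT} A.~Basu, P.~Kothari, R.~Meka, S.~Tudose. Optimal sparsifiers for
abelian Cayley graphs. Preprint, 2026.

\bibitem{BSS} J.~Batson, D.~Spielman, N.~Srivastava. Twice-Ramanujan
sparsifiers. {\em SIAM J.\ Comput.}\ 41 (2012).

\bibitem{BG} J.~Brakensiek, V.~Guruswami. Redundancy is all you need.
STOC 2025.

\bibitem{ChenDer} X.~Chen, M.~Derezi\'nski. Query complexity of least absolute
deviation regression via robust uniform convergence. COLT 2021.

\bibitem{ChenPrice} X.~Chen, E.~Price. Active regression via linear-sample
sparsification. COLT 2019.

\bibitem{CKN} Y.~Chen, S.~Khanna, A.~Nagda. Near-linear size hypergraph cut
sparsifiers. FOCS 2020.

\bibitem{CM} A.~Chernikov, A.~Mennen. Combinatorial properties of
non-archimedean convex sets. arXiv:2109.04591.

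\bibitem{CohenPeng} M.~Cohen, R.~Peng. $\ell_p$ row sampling by Lewis weights.
STOC 2015.

\bibitem{ES} R.~Eldan, M.~Singh. Efficient algorithms for discrepancy
minimization in convex sets. {\em Random Structures Algorithms} 53 (2018).

\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
{\em J.\ Combin.\ Theory Ser.\ A} 69 (1995).

\bibitem{Karger} D.~Karger. Global min-cuts in RNC, and other ramifications of
a simple min-cut algorithm. SODA 1993.

\bibitem{KPS} S.~Khanna, A.~Putterman, M.~Sudan. Code sparsification and its
applications. SODA 2024.

\bibitem{Lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$.
{\em Studia Math.}\ 63 (1978).

\bibitem{Martins} A.~F.~T.~Martins. Learning with the $p$-adics.
arXiv:2512.22692.

\bibitem{MiharaReg} T.~Mihara. $p$-adic linear regression for random sampling
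with digitwise noise. arXiv:2604.13137.

\bibitem{MiharaNP} T.~Mihara. Generalisation of Baker's forcing method to
arbitrary prime and NP-hardness of several $p$-adic optimisations.
arXiv:2607.06092.

\bibitem{PPP} A.~Parulekar, A.~Parulekar, E.~Price. L1 regression with Lewis
weights subsampling. RANDOM 2021.

\bibitem{Quanrud} K.~Quanrud. Quotient sparsification for submodular functions.
SODA 2024.

\bibitem{RR20} V.~Reis, T.~Rothvoss. Linear size sparsifier and the geometry of
the operator norm ball. SODA 2020.

\bibitem{RR23} V.~Reis, T.~Rothvoss. Vector balancing in Lebesgue spaces.
{\em Random Structures Algorithms} 62 (2023).

\bibitem{RR26} V.~Reis, T.~Rothvoss. Linear-size $\ell_1$ sparsifiers.
Preprint, 2026.

\bibitem{SKHGD} J.~Salazar, D.~Kanevsky, M.~Harvey, P.~Getreuer, L.~Dixon.
Continuous optimization for $p$-adic models. arXiv:2609.25501.

\bibitem{Talagrand} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$.
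{\em Proc.\ Amer.\ Math.\ Soc.}\ 108 (1990).

\bibitem{VW} A.~van der Vaart, J.~Wellner. {\em Weak Convergence and Empirical
Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
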